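\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\mbH{{\mathbb H}}
\def\maH{{\mathcal H}}
\def\maC{{\mathcal C}}
\def\maJ{{\mathcal J}}
\def\one{{\mathbf 1}}
\def\mumin{\mu_{\min}}
\def\Stab{\textsc{Stab}}
\def\esp#1{{\mathbb E}\left[#1\right]}

\begin{document}

\title[Non-idling stochastic matching on hypergraphs]{Non-idling stochastic matching on hypergraphs: total homogeneity and pair exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the matching model of Rahme and Moyal, items arrive one by one, and a hyperedge must be matched as soon as one is available. We characterize the hypergraphs on which such a policy can attain the offline matching rate for every input with positive limiting frequencies. On the uniform hypergraphs of this class, with i.i.d.\ arrivals, a simple non-idling policy has the largest possible stability region. The class contains the uniform hypergraphs with a pair exchange property, for which the region is given by Hall-type inequalities and is attained by Match the Longest. When all link graphs are connected and non-bipartite, pair exchange is also necessary for the maximality of Match the Longest. When they moreover contain triangles, it is necessary for that of any non-idling policy.
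\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
Kidney exchange programs, assembly lines and entanglement switches all have to gather randomly arriving items into compatible groups. In the model of Mairesse and Moyal \cite{MM16}, the groups are the edges of a graph, and the classes of the successive items are drawn independently from a measure $\mu$ on its nodes. Policies are \emph{non-idling}: an incoming item is matched whenever this is possible. On a graph, this constraint does not reduce the stability region. Match the Longest \cite{MM16} and First Come, First Matched \cite{MBM21} are stable as soon as $\mu(S)<\mu(N(S))$ for every non-empty independent set $S$, where $N(S)$ is the neighborhood of $S$, and no policy does better.

Rahme and Moyal \cite{RM} carried the non-idling model over to hypergraphs. Their main theorem states that a complete $3$-uniform hypergraph of order at least $4$ is stable if and only if $\mu(i)<1/3$ for each node $i$. They also give a sufficient condition for the stability of Match the Longest after disjoint hyperedges have been deleted.

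The stability problem has since been solved for policies that may idle. Mathieu \cite{Mat26} and Nguyen and Bu\v{s}i\'c \cite{NB1,NB4} proved that some policy is stable exactly when $\mu$ is interior to the cone spanned by the hyperedges. We call a policy \emph{maximal} if it is stable on this whole region. The maximal policies of these works, such as the one derived from Nazari and Stolyar \cite{NS19}, hold items back. This cannot always be avoided: on a non-uniform hypergraph with seven nodes, no non-idling policy is maximal \cite[Section 4.1]{Mat26}; see also \cite{KAG24} for the related failure of greedy policies with rewards. Much less is known on the positive side. For complete $r$-uniform hypergraphs, the case of the uniform measure is treated in \cite{NVGT20}, and the region conjectured in \cite{Rah21} is established in \cite{Mat26} with idling allowed, the non-idling version being listed there as open.

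Our purpose is to identify the geometries on which idling is unnecessary. We obtain three results.

The first concerns arbitrary hypergraphs. Suppose that the classes of an independent set $S$ are in abundant supply, and consider the minimal sets of further classes that complete a hyperedge. We call the hypergraph \emph{totally homogeneous} if, for each $S$, some non-negative node weights give weight $1$ to all these sets. Theorem \ref{thm:main} shows that this holds if and only if some non-idling policy attains the offline matching rate for every input sequence with positive limiting frequencies. If the hypergraph is also uniform, then an explicit policy, which does not depend on $\mu$, is maximal for i.i.d.\ arrivals.

The second result makes the region explicit under a combinatorial axiom, \emph{pair exchange}, which holds for all graphs and for the bases of all matroids. For $3$-uniform hypergraphs it says that no four nodes span exactly one hyperedge. In that case, by Theorem \ref{thm:pair}, Match the Longest is stable if and only if
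\begin{equation}
\label{eq:three}
\mu(S)<\mu(N(S))+\frac13\qquad\text{for every non-empty independent set }S,
\end{equation}
where $N(S)$ is the set of nodes that form a hyperedge with nodes of $S$. The theorem gives a similar formula in every rank $r$. For fixed $r\ge3$, it covers at least $2^{\lfloor q/r\rfloor^r}$ hypergraphs on $q>r$ nodes, of which only a vanishing fraction come from matroids.

The third result is a converse for i.i.d.\ arrivals. Consider the $r$-uniform hypergraphs in which the link graph of every set of $r-2$ nodes is connected and non-bipartite, as is the case for almost all of them. In this class, Match the Longest is maximal if and only if pair exchange holds (Theorem \ref{thm:iff}). If the links also contain triangles and the axiom fails, then no non-idling policy is maximal. For instance, in a complete $3$-uniform hypergraph of order at least $6$, deleting any two hyperedges preserves maximality, but deleting three can make it impossible. Without the assumption on links, we do not characterize maximality for i.i.d.\ arrivals.

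Total homogeneity is an analogue of the local pooling condition of Dimakis and Walrand \cite{DW06} for longest-queue-first scheduling, with minimal completions in place of maximal schedules. Its name is borrowed from the homogeneous games of \cite{vNM44}, in which all minimal winning coalitions have the same weight. Our sufficiency proof uses the fluid limit method \cite{Dai95}, which was applied to matching queues in \cite{MP17}.

Section \ref{sec:prelim} introduces the properties of hypergraphs that we need, and Section \ref{sec:model} the model and the policies. Section \ref{sec:Ncond} collects the bounds that hold under any policy. The negative results are proved in Section \ref{sec:negative}, and the three theorems in Section \ref{sec:stable}. Section \ref{sec:conclu} discusses what they leave aside.

\section{Preliminary}
\label{sec:prelim}

\subsection{General notation}
Let $V$ be a finite set of cardinality $q$. For $y,z\in\R^V$ and $B\subset V$, we write $z(B)=\sum_{i\in B}z(i)$, $\langle y,z\rangle=\sum_i y(i)z(i)$ and $\|z\|=\sum_i|z(i)|$. The indicator vector of $B$ is $\one_B$. The set $\mathscr M(V)$ consists of the probability measures with full support on $V$, seen as vectors, and $\mumin=\min_i\mu(i)$. Integer intervals are written $\llbracket a,b\rrbracket$.

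\subsection{Hypergraphs}
A hypergraph $\mbH=(V,\maH)$ is given by a family $\maH$ of subsets of $V$, the hyperedges. We always assume that they cover $V$, that each has at least two nodes, and that none contains another. The hypergraph is $r$-uniform if all of them have $r$ nodes. A set $S\subset V$, possibly empty, is \emph{independent} if it contains no hyperedge. We then let
\[N(S)=\{j\in V\setminus S:\ S\cup\{j\}\text{ contains a hyperedge}\}.\]
If $\mbH$ is $r$-uniform and $|S|=r-2$, the \emph{link} of $S$ is the graph with node set $V\setminus S$ whose edges are the pairs $e$ such that $S\cup e\in\maH$. By the links of $\mbH$, we mean those of all sets of $r-2$ nodes.

\begin{definition}
\label{def:homog}
Let $S$ be independent. The \emph{contraction} $\maH/S$ is the family of the inclusion-minimal sets among $H\setminus S$, $H\in\maH$. A \emph{weighting at $S$} is a vector $z\in\R_+^V$ that vanishes on $S$ and satisfies
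\[z(D)=1\qquad\text{for all }D\in\maH/S.\]
The hypergraph is \emph{totally homogeneous} if it has a weighting at every independent set.
\end{definition}

\begin{definition}
\label{def:pair}
A uniform hypergraph has the \emph{pair exchange property} if, for all $H,H'\in\maH$ and all distinct $a,b\in H$, there exist $c,d\in H'$ such that
\[(H\setminus\{a,b\})\cup\{c,d\}\in\maH.\]
\end{definition}

Every graph has this property. So does the family of bases of a matroid, in which $H\setminus\{a,b\}$ can be completed to a basis with elements of $H'$. For $r=3$, the property says that for any node $i$ and any $H'\in\maH$, the set $H'\cup\{i\}$ contains a hyperedge through $i$. Equivalently, no four nodes span exactly one hyperedge.

For an independent set $S$ of an $r$-uniform hypergraph, we set
\[\kappa(S)=\min\Bigl(r-2,\ \max_{H\in\maH}|H\cap S|\Bigr).\]

\begin{lemma}
\label{lem:pair}
An $r$-uniform hypergraph with the pair exchange property is totally homogeneous. A weighting at $S$ is the vector $z^S$ equal to $0$ on $S$, to $1$ on $N(S)$, and to $1/(r-\kappa(S))$ elsewhere.
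\end{lemma}

\begin{proof}
We first claim that if $I$ is a subset of a hyperedge, $|I|\le r-2$ and $H\in\maH$, then some hyperedge $H'$ satisfies $I\subset H'\subset I\cup H$. Choose a hyperedge $H'\supset I$ with as few nodes as possible outside $I\cup H$. If $a$ were such a node, we could pick a second node $b\in H'\setminus I$ and exchange $\{a,b\}$ for two nodes of $H$. This would contradict the choice of $H'$, so the claim holds.

The singletons of $\maH/S$ are the sets $\{j\}$, $j\in N(S)$. Let $D=H\setminus S$ be any other member. By minimality, $D$ does not meet $N(S)$. Since $|D|\ge2$ and $|D|=r-|H\cap S|$, we have $|D|\ge r-\kappa(S)$. Now take a set $I\subset S$ of $\kappa(S)$ nodes lying in a hyperedge, and let $H'$ be given by the claim. Then $H'\setminus S\subset D$, so $H'\setminus S=D$, and $|D|\le r-\kappa(S)$. Hence $z^S(D)=1$.
\end{proof}

\section{The model}
\label{sec:model}

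\subsection{System dynamics}
We use the model of \cite{RM}. At time $n$, the buffer is the word $W_n$ listing the classes of the waiting items in order of arrival, and $X_n(i)$ is the number of waiting items of class $i$. The class $i$ is \emph{present} if $X_n(i)>0$. The present classes form an independent set. Unless otherwise stated, $W_0$ is empty.

At time $n+1$, an item of class $V_{n+1}$ arrives. The \emph{candidates} are the hyperedges all of whose nodes are present or equal to $V_{n+1}$. Each of them contains $V_{n+1}$, and there are none if that class is present. If there is no candidate, the item joins the buffer. Otherwise one candidate must be matched: the new item leaves, together with the oldest item of each of the other classes of this candidate. In both cases, the present classes remain independent.

Let $A_n(i)$ be the number of arrivals of class $i$, and $M_n(H)$ the number of matchings of $H$, at times $1,\dots,n$. Put $M_n=\sum_H M_n(H)$. Then
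\begin{equation}
\label{eq:base}
X_n=X_0+A_n-\sum_{H\in\maH}M_n(H)\one_H.
\end{equation}
In particular $\|X_n\|=\|X_0\|+n-rM_n$ if $\mbH$ is $r$-uniform.

\subsection{Matching policies}
An \emph{admissible} policy $\Phi$ selects a candidate as a function of $W_n$, $V_{n+1}$ and possibly fresh independent randomness. Thus admissible policies never idle. A \emph{run} of $\Phi$ consists of an initial buffer, a sequence of arrivals, and a sequence of choices that $\Phi$ can make along them.

We use two rankings of the classes from $1$ to $q$. The \emph{length ranking} is by decreasing $X_n(i)$. The \emph{age ranking} is by decreasing age of the oldest waiting item, absent classes coming last. Ties follow a fixed order.

\subsubsection*{Match the Longest}
The policy \textsc{ml} maximizes $X_n(H)$ over the candidates $H$, with any rule for ties.

\subsubsection*{First Come, First Matched}
The policy \textsc{fcfm} takes the oldest possible item. We break ties by taking the oldest possible second item, and so on. This amounts to maximizing $\sum_{i\in H}2^{-\mathrm{rank}(i)}$ for the age ranking.

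\subsubsection*{Spare the Shortest, Spare the Youngest}
The policies \textsc{ss} and \textsc{sy} minimize $\sum_{i\in H}2^{\mathrm{rank}(i)}$, for the length ranking and the age ranking respectively. Of two candidates, they prefer the one that avoids the last-ranked class of their symmetric difference.

\medskip
The positive results use only the following feature of a policy.

\begin{definition}
A set $S$ of present classes \emph{leads} at time $n$ if, for all $i\in S$ and $j\notin S$, we have $X_n(i)>X_n(j)$ and the oldest item of class $i$ arrived before all the waiting items of class $j$. An admissible policy is \emph{sparing} if, whenever a set $S$ leads, any candidate $H$ that it may select satisfies $H\setminus S\in\maH/S$.
\end{definition}

\begin{lemma}
\label{lem:sparing}
The policies \textsc{ss} and \textsc{sy} are sparing on every hypergraph. The policies \textsc{ml} and \textsc{fcfm} are sparing on every uniform hypergraph with the pair exchange property.
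\end{lemma}

\begin{proof}
Suppose that $S$ leads, so that it comes first in both rankings. Let $H$ be the selected candidate, and assume that $H'\setminus S\subsetneq H\setminus S$ for some $H'\in\maH$. Then $H'\subset S\cup H$ is a candidate too. The symmetric difference of $H$ and $H'$ has nodes outside $S$, and all of these belong to $H$. So its last-ranked node belongs to $H$, which is impossible under \textsc{ss} and \textsc{sy}.

Now assume pair exchange, and let $i$ be the incoming class. Take two candidates $H_1,H_2$ and $a\in H_1\setminus H_2$; note that $a\ne i$. Exchanging $\{a,i\}$ for two nodes of $H_2$ yields a hyperedge inside $H_1\cup H_2$. This is a candidate, so it contains $i$, and thus equals $(H_1\setminus\{a\})\cup\{c\}$ for some $c\in H_2\setminus H_1$. Hence the candidates are the bases of a matroid (see \cite{Oxl11}).

Both \textsc{ml} and \textsc{fcfm} select a basis $H$ of maximum weight, for node weights that are strictly larger on $S$ than outside $S$. By uniformity, $|H'\cap S|>|H\cap S|$. So there is $c\in S\setminus H$ such that $(H\cap S)\cup\{c\}$ lies in a basis. The circuit contained in $H\cup\{c\}$ must then have a node $a\notin S$. The basis $(H\setminus\{a\})\cup\{c\}$ is heavier than $H$, a contradiction.
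\end{proof}

\subsection{Stability and matching rate}
In the model $(\mbH,\Phi,\mu)$, the classes $V_n$ are i.i.d.\ with law $\mu\in\mathscr M(V)$, and $(W_n)$ is a Markov chain. The model is \emph{stable} if the empty word is positive recurrent, and $\Stab(\mbH,\Phi)$ is the set of measures for which this holds. In a stable model the sequence $(X_n)$ is tight, and $\|X_n\|\le n$, so that
\begin{equation}
\label{eq:sublinear}
\esp{\|X_n\|}/n\longrightarrow0.
\end{equation}
Let $\maC(\mbH)$ be the convex cone generated in $\R^V$ by the vectors $\one_H$, $H\in\maH$, and let
\[\mathscr N(\mbH)=\mathscr M(V)\cap\operatorname{int}\maC(\mbH).\]
The policy $\Phi$ is \emph{maximal} if $\Stab(\mbH,\Phi)=\mathscr N(\mbH)$.

We also consider deterministic inputs. An input \emph{has frequencies $\mu$} if $A_n/n\to\mu$. Its \emph{offline matching rate} is
\begin{equation}
\label{eq:nu}
\nu(\mu)=\max\Bigl\{\sum_{H}\lambda_H:\ \lambda\in\R_+^{\maH},\ \sum_H\lambda_H\one_H\le\mu\Bigr\}.
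\end{equation}
The policy $\Phi$ is \emph{rate optimal} if $M_n/n\to\nu(\mu)$ along every run that starts empty and whose input has frequencies $\mu$, for every $\mu\in\mathscr M(V)$.

\section{Necessary conditions of stability}
\label{sec:Ncond}
The next two propositions justify this terminology. The first is known, and also holds for idling policies \cite[Theorem 3.1]{Mat26}, \cite{NB1}. We include a short proof.

\begin{proposition}
\label{prop:cone}
For any $\mbH$ and any admissible $\Phi$, we have $\Stab(\mbH,\Phi)\subset\mathscr N(\mbH)$.
\end{proposition}

\begin{proof}
If $\mu\notin\operatorname{int}\maC(\mbH)$, there is $y\ne0$ such that $\langle y,\mu\rangle\le0$ and $y(H)\ge0$ for all $H\in\maH$. Suppose that the return time $\tau$ to the empty word is integrable. By \eqref{eq:base}, $\langle y,A_\tau\rangle\ge0$. Wald's identity then forces $\langle y,\mu\rangle=0$ and $\langle y,A_\tau\rangle=0$ a.s. But Wald's second identity gives $\esp{\langle y,A_\tau\rangle^2}=\esp{\tau}\sum_i\mu(i)y(i)^2>0$.
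\end{proof}

\begin{proposition}
\label{prop:dual}
Let $\mu\in\mathscr M(V)$. Along any run whose input has frequencies $\mu$, we have $\limsup_n M_n/n\le\nu(\mu)$. If $z$ is a weighting at $S$, then $\nu(\mu)\le\langle z,\mu\rangle$. If moreover $\mbH$ is $r$-uniform, $S\neq\emptyset$ and $\mu\in\mathscr N(\mbH)$, then $\langle z,\mu\rangle>1/r$.
\end{proposition}

\begin{proof}
By \eqref{eq:base}, every limit point of $(M_n(H)/n)_{H\in\maH}$ is feasible in \eqref{eq:nu}. Each hyperedge contains a member of $\maH/S$ and $z\ge0$, so $z(H)\ge1$ for all $H\in\maH$. Thus $\sum_H\lambda_H\le\sum_H\lambda_Hz(H)\le\langle z,\mu\rangle$ for any feasible $\lambda$. In the uniform case, the linear form defined by $z-\one_V/r$ is non-negative on $\maC(\mbH)$. It is non-zero if $S\neq\emptyset$, and is then positive on the interior of the cone.
\end{proof}

\section{Obstructions to non-idling policies}
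\label{sec:negative}

\subsection{Periodic inputs}
When a weighting is missing, a single input defeats all admissible policies.

\begin{proposition}
\label{prop:periodic}
If $\mbH$ is not totally homogeneous, there exist a periodic input with frequencies $\mu\in\mathscr M(V)$ and a number $\nu'<\nu(\mu)$ such that $M_n/n\to\nu'$ under every admissible policy.
\end{proposition}

\begin{proof}
Let $S$ be an independent set with no weighting. Adding to $S$ the nodes that lie in no member of $\maH/S$ keeps $S$ independent and leaves the contraction unchanged. So we may assume that $\maH/S$ covers $V\setminus S$. By Farkas' lemma, there are integers $c_D$, $D\in\maH/S$, such that
\[\sum_D c_D\one_D\ge0\qquad\text{and}\qquad\sum_Dc_D<0.\]
Fix an integer $b>\max_D|c_D|$. Put $K=b\,|\maH/S|$ and $K'=\sum_D(b+c_D)<K$. One period of the input starts with $K$ items of each class of $S$. It continues, for each $D\in\maH/S$, with $b+c_D$ blocks, each of which lists the nodes of $D$ once. Every class occurs in the period. Let $\ell$ be its length.

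Since $\sum_D(b+c_D)\one_D\ge b\sum_D\one_D$, the items of one period suffice to form $b$ copies of each $D$, and to complete all of them to hyperedges with items of $S$. Hence $\nu(\mu)\ge K/\ell$.

Suppose now that only classes of $S$ are present at the start of a period. The first part of the period causes no matching, since $S$ is independent. Consider a block $D$ that starts when the set of present classes is $S$. By minimality of $D$, there is no candidate before its last item. That item has a candidate, and every candidate $H$ satisfies $H\setminus S=D$. So the block causes exactly one matching, which removes all its items. As $K'<K$, the set of present classes is $S$ again after each block. By induction there are exactly $K'$ matchings in each period, and we take $\nu'=K'/\ell$.
\end{proof}

\subsection{Independent arrivals}
An i.i.d.\ input does not come in a prescribed order, so a policy could try to keep in store some items that protect it from bad matchings. The next result rules this out under an assumption on one link.

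\begin{proposition}
\label{prop:iid}
Let $\mbH$ be $r$-uniform, $r\ge3$, with no node common to all hyperedges. Let $S$ be a set of $r-2$ nodes whose link $L$ is connected and non-bipartite, and suppose that some $H_0\in\maH$ contains no edge of $L$. Then there exist $c>0$ and an open subset $\mathscr O$ of $\mathscr M(V)$ meeting $\maC(\mbH)$ such that, under \textsc{ml},
\[\liminf_n\ \esp{\|X_n\|}/n\ge c\qquad\text{for all }\mu\in\mathscr O.\]
If $L$ contains a triangle, then $c$ and $\mathscr O$ can be chosen so that this holds under every admissible policy.
\end{proposition}

\begin{proof}
Let $U=V\setminus S$. Call a matching \emph{wasteful} if its hyperedge does not contain $S$, and let $n\varepsilon_n$ be the mean number of wasteful matchings up to time $n$. Such a matching removes at most $r-3$ items of $S$, and $M_n\le n/r$. Therefore \eqref{eq:base} gives
\begin{equation}
\label{eq:waste}
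\frac{\esp{X_n(S)}}{n}\ge\mu(S)-\frac{r-2}{r}+\varepsilon_n.
\end{equation}
We will choose $\mu_0\in\mathscr M(V)$ as a non-negative combination of the vectors $\one_{S\cup e}$, with $e$ an edge of $L$. Then $\mu_0\in\maC(\mbH)$ and $\mu_0(S)=(r-2)/r$. By \eqref{eq:waste}, it suffices to bound $\liminf_n\varepsilon_n$ below by a positive constant, uniformly for $\mu$ near $\mu_0$ and for the policies under consideration. For $B\subset\N^V$, put
\[\pi_n(B)=\frac1n\sum_{t=0}^{n-1}\mathbb P(X_t\in B).\]

\medskip
(i) \emph{Forcing a wasteful matching.} For $K\ge0$, let $B_K$ be the set of vectors $x\in\N^V$ such that $x(U)\le K$, or $x(i)=0$ for some $i\in S$. We claim that if $X_t\in B_K$, then at most $K+r$ suitable arrivals force a wasteful matching, under any admissible policy.

As long as all classes of $S$ and some class of $U$ are present, let a neighbor in $L$ of the latter arrive. This causes a matching. If it is not wasteful, the number of waiting items of $U$ drops by one. So after at most $K$ arrivals, either a wasteful matching has occurred, or some $i\in S$ is absent, or all classes of $U$ are absent. In the second case, let the $r$ classes of a hyperedge avoiding $i$ arrive. In the third, let those of $H_0$ arrive. Some matching occurs during these $r$ arrivals. The first one avoids $i$ in the second case, and lies in $S\cup H_0$ in the third. It is wasteful in both cases.

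Thus, given the past, a wasteful matching follows a visit to $B_K$ within $K+r$ steps with probability at least $\mumin^{K+r}$. Summing over $t\le n-K-r$, we get
\begin{equation}
\label{eq:force}
\pi_n(B_K)\le(K+r)\Bigl(\mumin^{-K-r}\varepsilon_n+\frac1n\Bigr).
\end{equation}

\medskip
(ii) \emph{Match the Longest.} We adapt the quadratic drift computation for graphs \cite{MM16}. Let $\mu_0$ be proportional to $\sum_e\one_{S\cup e}$, the sum being over all edges of $L$. On $U$, this measure is proportional to the degree in $L$. Let $I$ be a non-empty independent set of $L$, with neighborhood $\Gamma(I)$ in $L$. Counting the edges that meet $I$ gives $\mu_0(I)\le\mu_0(\Gamma(I))$. Equality would mean that all edges meeting $\Gamma(I)$ meet $I$, which is impossible in a connected non-bipartite graph. So there is $\eta>0$ such that, for $\mu$ near $\mu_0$, we have $\mumin\ge\eta$ and $\mu(\Gamma(I))-\mu(I)\ge\eta$ for all such $I$.

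Fix an integer $K\ge q^2/\eta$, and let $f(x)=(\sum_{j\in U}x(j)^2)^{1/2}$. In one step, $f(X_t)$ changes by at most $r$. Suppose that $X_t=x\notin B_K$. All classes of $S$ are present, so the present classes of $U$ are independent in $L$. Define $u=0$ on $S$, and
\[u(k)=x(k)-\max_{j\in\Gamma(\{k\})}x(j),\qquad k\in U.\]
Consider an arrival of class $k$ that causes no wasteful matching. If $k\in S$, the item is stored and $f$ is unchanged. If $k\in U$ has no present neighbor, the item is stored. If $k\in U$ has a present neighbor, then $x(k)=0$, and \textsc{ml} serves a longest neighboring queue. In the last two cases, $f^2$ changes by $1+2u(k)$. Using the concavity of the square root, and the bound $u\ge-f(x)$ in case of a wasteful matching, we obtain
\[f(X_{t+1})-f(x)\le\frac{1+2u(V_{t+1})}{2f(x)}+(r+1)\one_{\{\text{wasteful matching at }t+1\}}.\]
With $I_l=\{j\in U:x(j)\ge l\}$, we have
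\[\langle u,\mu\rangle=\sum_{l\ge1}\bigl(\mu(I_l)-\mu(\Gamma(I_l))\bigr)\le-\eta\max_{j\in U}x(j)\le-\frac{\eta f(x)}{q}.\]
Since $f(x)\ge K/q\ge q/\eta$, it follows that $(1+2\langle u,\mu\rangle)/(2f(x))\le-\eta/(2q)$. Summing the mean increments over $t<n$ yields
\[0\le\frac{\esp{f(X_n)}}{n}\le-\frac{\eta}{2q}\bigl(1-\pi_n(B_K)\bigr)+r\,\pi_n(B_K)+(r+1)\varepsilon_n.\]
Together with \eqref{eq:force}, this gives the required lower bound on $\liminf_n\varepsilon_n$.

\medskip
(iii) \emph{Any policy, when $L$ contains a triangle.} Label $U$ as $\llbracket1,p\rrbracket$, in such a way that $\{1,2,3\}$ is a triangle and each $k\ge4$ has a neighbor $\sigma(k)<k$. Split the complement of $B_0$ into sets $C_3,\dots,C_p$ as follows. In $C_3$, one of the classes $1,2,3$ is present. In $C_k$, $k\ge4$, the smallest present class of $U$ is $k$.

If $X_t\in C_k$ with $k\ge4$, an arrival of class $\sigma(k)$ causes a matching. It is either wasteful, or it removes an item with class in $\llbracket k,p\rrbracket$. Each item is removed at most once, so
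\[\mu(\sigma(k))\,\pi_n(C_k)\le\varepsilon_n+\mu(\llbracket k,p\rrbracket).\]
If $X_t\in C_3$, one class of the triangle is present, and an arrival of either of the other two causes a matching. It is wasteful, or it removes an item with class in $\llbracket4,p\rrbracket$, or it removes two items with classes in $\llbracket1,3\rrbracket$. So
\[2\min_{j\le3}\mu(j)\,\pi_n(C_3)\le\varepsilon_n+\mu(\llbracket4,p\rrbracket)+\tfrac12\mu(\llbracket1,3\rrbracket).\]
As $\pi_n(B_0)+\sum_k\pi_n(C_k)=1$, these bounds and \eqref{eq:force} with $K=0$ give
\begin{equation}
\label{eq:theta}
1\le\theta(\mu)+\bigl(q\,\mumin^{-1}+r\,\mumin^{-r}\bigr)\varepsilon_n+\frac rn,
\end{equation}
where
\[\theta(\mu)=\frac{\mu(\llbracket4,p\rrbracket)+\frac12\mu(\llbracket1,3\rrbracket)}{2\min_{j\le3}\mu(j)}+\sum_{k=4}^p\frac{\mu(\llbracket k,p\rrbracket)}{\mu(\sigma(k))}.\]
Give coefficient $1$ to the three edges of the triangle, and coefficient $\delta^{k-3}$ to the edge $\{k,\sigma(k)\}$ for $k\ge4$. Let $\mu_0$ be the corresponding combination of the vectors $\one_{S\cup e}$, normalized. As $\delta\downarrow0$, the mass of $k$ before normalization is $2+O(\delta)$ for $k\le3$, and $\delta^{k-3}(1+O(\delta))$ for $k\ge4$. Hence $\theta(\mu_0)\to3/4$. Fix $\delta$ such that $\theta(\mu_0)<1$. By continuity of $\theta$, \eqref{eq:theta} gives the required bound near $\mu_0$.
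\end{proof}

\section{Stable systems}
\label{sec:stable}

\subsection{A lower bound on the matching rate}
We start with a deterministic estimate, valid on any hypergraph.

\begin{lemma}
\label{lem:fluid}
Let $\Phi$ be sparing and $\mu\in\mathscr M(V)$. For each independent set $S$, let $z^S\in\R^V$ vanish on $S$ and satisfy $z^S(D)\le1$ for all $D\in\maH/S$. Consider a sequence of runs of $\Phi$, indexed by $k$, with arbitrary initial buffers and lengths $T_k\to\infty$, such that
\begin{equation}
\label{eq:regular}
\max_{n\le T_k}\|A^k_n-n\mu\|=o(T_k).
\end{equation}
Then
\[\liminf_k\frac{M^k_{T_k}}{T_k}\ge\min_S\langle z^S,\mu\rangle,\]
where $S$ ranges over the independent sets. If $\|X^k_0\|\ge2qT_k$ for all $k$, the minimum can be restricted to the non-empty ones.
\end{lemma}

\begin{proof}
Define functions on $[0,1]$ by linear interpolation of
\[m^k(n/T_k)=M^k_n/T_k,\qquad\xi^k_j(n/T_k)=\min\bigl(1,X^k_n(j)/T_k\bigr),\quad j\in V.\]
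They are $1$-Lipschitz, with values in $[0,1]$. Pass to a subsequence along which the lower limit is attained and these functions converge uniformly, to Lipschitz functions $m$ and $\xi_j$. At almost every $t\in(0,1)$, all the limits are differentiable. Fix such a $t$, and let $S=\{j:\xi_j(t)>0\}$. For $j\notin S$, the function $\xi_j$ has a minimum at $t$, so $\xi_j'(t)=0$.

Choose $a\in(0,t)$ with $\xi_j(t)>a$ for all $j\in S$. By continuity and uniform convergence, there is $h\in(0,1-t)$ such that, for all large $k$ and all integers $n\in[tT_k,(t+h)T_k]$,
\begin{equation}
\label{eq:gap}
X^k_n(j)>aT_k\quad(j\in S),\qquad X^k_n(j)<\tfrac12a\mumin T_k\quad(j\notin S).
\end{equation}
In particular $S$ is independent. Let us check that $S$ leads at these times, for $k$ large. The condition on queue lengths follows from \eqref{eq:gap}. For the condition on ages, consider the last $\lfloor aT_k\rfloor$ arrivals up to time $n$, which belong to the run since $a<t$. By \eqref{eq:regular}, they include more than $X^k_n(j)$ items of each class $j\notin S$. Items of one class leave in order of arrival, so all waiting items with classes outside $S$ are among these arrivals. Each class of $S$ has more than $aT_k$ waiting items, so its oldest item came earlier.

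As $\Phi$ is sparing, every hyperedge $H$ selected at these times satisfies $z^S(H)=z^S(H\setminus S)\le1$. For two such times $n\le n'$, \eqref{eq:base} therefore gives
\[M^k_{n'}-M^k_n\ge\langle z^S,A^k_{n'}-A^k_n\rangle-\sum_{j\notin S}z^S(j)\bigl(X^k_{n'}(j)-X^k_n(j)\bigr).\]
By \eqref{eq:gap}, the truncation at $1$ does not affect the classes outside $S$. Dividing by $T_k$ and passing to the limit, we get for $0<s\le h$,
\[m(t+s)-m(t)\ge s\langle z^S,\mu\rangle-\sum_{j\notin S}z^S(j)\bigl(\xi_j(t+s)-\xi_j(t)\bigr).\]
Hence $m'(t)\ge\langle z^S,\mu\rangle$, and the first assertion follows by integration over $t$.

If $\|X_0^k\|\ge2qT_k$, some queue starts with at least $2T_k$ items, and keeps at least $T_k$ of them throughout the run. Then $\max_j\xi_j\equiv1$, and the set $S$ above is never empty.
\end{proof}

This yields a sufficient condition of stability for every uniform hypergraph.

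\begin{proposition}
\label{prop:suff}
Let $\mbH$ be $r$-uniform, $\Phi$ be sparing and $\mu\in\mathscr M(V)$. Suppose that for each non-empty independent set $S$, there is $z^S\in\R^V$ vanishing on $S$, such that $z^S(D)\le1$ for all $D\in\maH/S$ and $\langle z^S,\mu\rangle>1/r$. Then $(\mbH,\Phi,\mu)$ is stable.
\end{proposition}

\begin{proof}
From a non-empty buffer, choose a hyperedge through a present class, and let its absent classes arrive until a matching occurs. At most $r-1$ items enter and $r$ items leave. Repeating this empties the buffer, so $(W_n)$ is irreducible on the set of words accessible from the empty one.

Fix $\beta$ with $1/r<\beta<\min_{S\ne\emptyset}\langle z^S,\mu\rangle$, and set $z^\emptyset=0$. Let
\[G_T=\Bigl\{\max_{n\le T}\|A_n-n\mu\|\le T^{2/3}\Bigr\}.\]
By Kolmogorov's inequality, $\mathbb P(G_T)\to1$. For all large $T$, every run that starts with at least $2qT$ items and whose input satisfies $G_T$ has $M_T\ge\beta T$. Indeed, a sequence of counterexamples would contradict Lemma \ref{lem:fluid}. Fix such a $T$, large enough that $c:=r\beta\,\mathbb P(G_T)-1>0$. For every buffer $w$ of length $|w|\ge2qT$,
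\[\esp{\|X_T\|-\|X_0\|\mid W_0=w}=T-r\,\esp{M_T\mid W_0=w}\le-cT.\]
By optional stopping along the multiples of $T$, the chain started from any $w$ enters the finite set $F=\{w':|w'|<2qT\}$ in mean time at most $|w|/c$. The length grows by at most one per step, so the mean return time to $F$ is finite from each of its elements. An irreducible chain with this property is positive recurrent \cite[\S5.1]{Bre99}.
\end{proof}

\subsection{Totally homogeneous hypergraphs}
When weightings exist, the lower bound of Lemma \ref{lem:fluid} meets the upper bounds of Section \ref{sec:Ncond}.

\begin{theorem}
\label{thm:main}
For any hypergraph $\mbH$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\mbH$ is totally homogeneous;
\item[(b)] every sparing policy, in particular \textsc{ss} and \textsc{sy}, is rate optimal;
\item[(c)] some admissible policy is rate optimal.
\end{enumerate}
Suppose that they hold and that $\mbH$ is $r$-uniform, and choose a weighting $z^S$ at each independent set $S$. Then every sparing policy $\Phi$ is maximal, with
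\[\Stab(\mbH,\Phi)=\bigl\{\mu\in\mathscr M(V):\ \langle z^S,\mu\rangle>1/r\text{ for all independent }S\ne\emptyset\bigr\}.\]
Moreover, for every $\mu\in\mathscr M(V)$, the model $(\mbH,\Phi,\mu)$ satisfies a.s.
\[\|X_n\|/n\longrightarrow1-r\nu(\mu)=1-r\min_S\langle z^S,\mu\rangle.\]
\end{theorem}

\begin{proof}
Assume (a), and consider a run of a sparing policy whose input has frequencies $\mu\in\mathscr M(V)$. Its initial segments of lengths $T_k=k$ satisfy \eqref{eq:regular}. By Lemma \ref{lem:fluid} and Proposition \ref{prop:dual},
\[\min_S\langle z^S,\mu\rangle\le\liminf_n\frac{M_n}n\le\limsup_n\frac{M_n}n\le\nu(\mu)\le\min_S\langle z^S,\mu\rangle.\]
This proves (b). Together with the strong law of large numbers and the identity $\|X_n\|=n-rM_n$, it also proves the last assertion. Next, (b) implies (c) by Lemma \ref{lem:sparing}, and (c) implies (a) by Proposition \ref{prop:periodic}.

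Finally, let $\mathscr R$ be the set defined by the inequalities in the statement. Propositions \ref{prop:cone}, \ref{prop:dual} and \ref{prop:suff} give in turn
\[\Stab(\mbH,\Phi)\subset\mathscr N(\mbH)\subset\mathscr R\subset\Stab(\mbH,\Phi).\qedhere\]
\end{proof}

In examples, it helps to note that a weighting at $S$ exists whenever all members of $\maH/S$ have at most two nodes: take $1$ on $N(S)$, and $1/2$ on the rest of $V\setminus S$.

\begin{ex}
Add the node $5$ and the hyperedge $\{1,2,5\}$ to the complete $3$-uniform hypergraph on $\llbracket1,4\rrbracket$. If $S$ meets $\llbracket1,4\rrbracket$, then $\maH/S$ contains no triple. The contraction by $\{5\}$ consists of $\{1,2\}$, $\{1,3,4\}$ and $\{2,3,4\}$, and has the weighting $(\frac12,\frac12,\frac14,\frac14,0)$. So the hypergraph is totally homogeneous, and \textsc{ss} is maximal. Pair exchange fails, since $\{1,3,4,5\}$ spans exactly one hyperedge.
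\end{ex}

\begin{remark}
Uniformity cannot be dropped from the assertion on maximality. The hypergraph of \cite[Section 4.1]{Mat26} consists of two graph triangles, on $\{1,2,3\}$ and $\{5,6,7\}$, and of the hyperedge $\{3,4,5\}$. The vector $\frac12\one_{V\setminus\{4\}}$ is a weighting at $\emptyset$, and no other contraction contains a triple. So \textsc{ss} is rate optimal there, although no admissible policy is maximal \cite[Proposition 4.2]{Mat26}.
\end{remark}

\subsection{Hypergraphs with the pair exchange property}
Under pair exchange, the classical policies are sparing and the weightings are explicit.

\begin{theorem}
\label{thm:pair}
Let $\mbH$ be an $r$-uniform hypergraph with the pair exchange property, $r\ge2$, and let $\Phi$ be \textsc{ml}, \textsc{fcfm} or any other sparing policy. Then $\Phi$ is maximal, and $(\mbH,\Phi,\mu)$ is stable if and only if
\begin{equation}
\label{eq:hall}
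\mu(S)<\mu(N(S))+\frac{\kappa(S)}{r}\qquad\text{for every non-empty independent set }S.
\end{equation}
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:pair} and \ref{lem:sparing}, Theorem \ref{thm:main} applies with the weightings of Lemma \ref{lem:pair}. If $N(S)\neq\emptyset$, then $r-\kappa(S)=2$. So, whether or not $N(S)$ is empty,
\[\langle z^S,\mu\rangle=\frac{1-\mu(S)+\mu(N(S))}{r-\kappa(S)}.\]
This exceeds $1/r$ exactly when the inequality in \eqref{eq:hall} holds.
\end{proof}

For $r=2$ we have $\kappa(S)=0$, and \eqref{eq:hall} is the condition of \cite{MM16}. For $r=3$ we have $\kappa(S)=1$, and we obtain \eqref{eq:three}. We now combine Theorem \ref{thm:pair} with Proposition \ref{prop:iid}.

\begin{theorem}
\label{thm:iff}
Let $\mbH$ be an $r$-uniform hypergraph, $r\ge3$, all of whose links are connected and non-bipartite. Then $\mathscr N(\mbH)\ne\emptyset$, and \textsc{ml} is maximal if and only if $\mbH$ has the pair exchange property.

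If in addition every link contains a triangle and pair exchange fails, then there is a non-empty open subset of $\mathscr N(\mbH)$ on which $\esp{\|X_n\|}$ grows linearly under every admissible policy. In particular, no admissible policy is then maximal.
\end{theorem}

\begin{proof}
Let $y\in\R^V$ satisfy $y(H)=0$ for all $H\in\maH$. If $|S|=r-2$, then $y(a)+y(b)=-y(S)$ for each edge $\{a,b\}$ of the link of $S$. This link is connected and non-bipartite, so $y$ is constant on $V\setminus S$. Any two nodes lie outside some such $S$. Thus $y$ is constant, and so $y=0$.

It follows that $\maC(\mbH)$ has non-empty interior, and that $\mathscr N(\mbH)$ is non-empty and dense in $\mathscr M(V)\cap\maC(\mbH)$. It also follows that no node $i$ belongs to all hyperedges, since $y=r\one_{\{i\}}-\one_V$ would then be a non-zero solution.

If pair exchange holds, \textsc{ml} is maximal by Theorem \ref{thm:pair}. Suppose that it fails for $H,H'$ and $a,b\in H$. Then $H'$ contains no edge of the link of $H\setminus\{a,b\}$, so Proposition \ref{prop:iid} applies. By density, its set $\mathscr O$ meets $\mathscr N(\mbH)$ in a non-empty open set. Both negative assertions follow, in view of \eqref{eq:sublinear}.
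\end{proof}

\begin{ex}[Complete hypergraphs]
Let $\mbH$ be complete $r$-uniform, with $q>r$. At most $r-1$ classes are present, so there is at most one candidate, and all admissible policies coincide. For $1\le|S|\le r-1$, the inequality in \eqref{eq:hall} reduces to $\mu(S)<|S|/r$. So the model is stable if and only if $\mu(i)<1/r$ for all $i$. The case $r=3$ is \cite[Theorem 1]{RM}, and the general case is the conjecture of \cite{Rah21} recalled in Section \ref{sec:intro}.
\end{ex}

\begin{ex}[Incomplete hypergraphs]
\label{ex:incomplete}
Let $q>r\ge3$. Delete from the complete $r$-uniform hypergraph a family $\maJ$ such that no $r+1$ nodes contain three members of $\maJ$. The remaining hyperedges cover $V$, and pair exchange holds. Indeed, let $S=H\setminus\{a,b\}$. If $|H'\setminus S|=2$, then $S\subset H'$ and we take $\{c,d\}=H'\setminus S$. Otherwise choose three nodes of $H'\setminus S$. The three sets obtained by adding two of them to $S$ cannot all belong to $\maJ$.

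This covers the families of disjoint triples of \cite[Theorem 2]{RM}. There, the non-empty independent sets are the singletons, the pairs and the members of $\maJ$, and \eqref{eq:three} reduces to $\mu(i)<1/3$ for $i\in V$ and $\mu(J)<2/3$ for $J\in\maJ$.

A positive proportion of the hyperedges can also be deleted. Split $V$ into $r$ parts of size at least $\lfloor q/r\rfloor$, and let $\maJ$ be any family of sets that meet each part exactly once. Any $r+1$ nodes contain at most two such sets. Thus Theorem \ref{thm:pair} applies to at least $2^{\lfloor q/r\rfloor^r}$ hypergraphs on $V$. In comparison, for fixed $r$, there are only $2^{O(q^{r-1}\log q)}$ matroids of rank $r$ on $V$ \cite{PP17}.
\end{ex}

\begin{ex}[Three deleted triples]
By Example \ref{ex:incomplete}, \textsc{ml} remains maximal after the deletion of any two hyperedges. Now take $r=3$ and $q\ge6$, and delete $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,3,4\}$. In the link of a node $i\le4$, the nodes $5$ and $6$ are adjacent to all others, and the remaining links are complete. The set $\llbracket1,4\rrbracket$ spans exactly one hyperedge. By Theorem \ref{thm:iff}, no admissible policy is maximal.
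\end{ex}

\begin{ex}[Typical hypergraphs]
Fix $r\ge3$, and keep each set of $r$ nodes independently with probability $1/2$. There are fewer than $q^r$ links, and each is disconnected or triangle-free with probability exponentially small in $q$. Also, with probability tending to $1$, one of $\lfloor q/(r+1)\rfloor$ fixed disjoint sets of $r+1$ nodes spans exactly one hyperedge. Write this set as $H_0\cup\{i\}$, with $H_0\in\maH$. If $i\in S\subset H_0\cup\{i\}$ and $|S|=r-2$, then $H_0$ contains no edge of the link of $S$, so pair exchange fails. Hence, as $q\to\infty$, almost all $r$-uniform hypergraphs satisfy the assumptions of Theorem \ref{thm:iff} and have no maximal admissible policy.
\end{ex}

\section{Conclusion and perspectives}
\label{sec:conclu}
The stability theorem of \cite{RM} for complete $3$-uniform hypergraphs and that of \cite{MM16} for graphs have a common cause. In both cases, once the long queues are known, all minimal ways of completing a hyperedge have the same weight. We have shown that this property characterizes the hypergraphs on which a non-idling policy can be rate optimal, and that on uniform hypergraphs it yields the largest possible stability region. On uniform hypergraphs whose links are connected and contain triangles, Theorems \ref{thm:main}--\ref{thm:iff} and Lemma \ref{lem:pair} show that total homogeneity, pair exchange, the maximality of \textsc{ml} and the existence of a maximal admissible policy are all equivalent.

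Our converse for i.i.d.\ arrivals needs an assumption on the links, and we do not claim that total homogeneity is necessary for maximality without it. It would be interesting to characterize maximality when links may be bipartite, or when the hypergraph is not uniform. When no admissible policy is maximal, Proposition \ref{prop:suff} still gives an inner bound on the stability region of a uniform hypergraph. How much of $\mathscr N(\mbH)$ is lost in that case is a further natural question.

\begin{thebibliography}{99}

\bibitem{Bre99} P. Br\'emaud, \emph{Markov Chains: Gibbs Fields, Monte Carlo Simulation, and Queues}, Springer, 1999.

\bibitem{Dai95} J. G. Dai, On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models, \emph{Ann. Appl. Probab.} 5 (1995), 49--77.

\bibitem{DW06} A. Dimakis and J. Walrand, Sufficient conditions for stability of longest-queue-first scheduling: second-order properties using fluid limits, \emph{Adv. Appl. Probab.} 38 (2006), 505--521.

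\bibitem{KAG24} S. Kerimov, I. Ashlagi and I. Gurvich, Dynamic matching: characterizing and achieving constant regret, \emph{Management Sci.} 70 (2024).

\bibitem{MM16} J. Mairesse and P. Moyal, Stability of the stochastic matching model, \emph{J. Appl. Probab.} 53 (2016), 1064--1077.

\bibitem{Mat26} F. Mathieu, Online stochastic matchings: stability on hypergraphs, arXiv:2607.18935, 2026.

\bibitem{MBM21} P. Moyal, A. Bu\v{s}i\'c and J. Mairesse, A product form for the general stochastic matching model, \emph{J. Appl. Probab.} 58 (2021), 449--468.

\bibitem{MP17} P. Moyal and O. Perry, On the instability of matching queues, \emph{Ann. Appl. Probab.} 27 (2017), 3385--3434.

\bibitem{NVGT20} P. Nain, G. Vardoyan, S. Guha and D. Towsley, On the analysis of a multipartite entanglement distribution switch, \emph{Proc. ACM Meas. Anal. Comput. Syst.} 4 (2020).

\bibitem{NS19} M. Nazari and A. L. Stolyar, Reward maximization in general dynamic matching systems, \emph{Queueing Syst.} 91 (2019), 143--170.

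\bibitem{vNM44} J. von Neumann and O. Morgenstern, \emph{Theory of Games and Economic Behavior}, Princeton University Press, 1944.

\bibitem{NB1} D. D. Nguyen and A. Bu\v{s}i\'c, Stability in stochastic hypergraph matching I: necessary and sufficient criteria, arXiv:2607.23778, 2026.

\bibitem{NB4} D. D. Nguyen and A. Bu\v{s}i\'c, Stability in stochastic hypergraph matching IV: NCOND and general-weight case revisited, arXiv:2612.25965, 2026.

\bibitem{Oxl11} J. Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.

\bibitem{PP17} R. Pendavingh and J. van der Pol, Enumerating matroids of fixed rank, \emph{Electron. J. Combin.} 24 (2017).

\bibitem{Rah21} Y. Rahme, \emph{Stochastic matching model on the general graphical structures}, thesis, arXiv:2104.14775, 2021.

\bibitem{RM} Y. Rahme and P. Moyal, A stochastic matching model on hypergraphs, \emph{Adv. Appl. Probab.} 53 (2021); arXiv:1907.12711.

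\end{thebibliography}

\end{document}
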